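\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theo}{{\bf Theorem}}[section]
\newtheorem{lem}[theo]{{\bf Lemma}}
\newtheorem{ex}[theo]{{\bf Example}}
\newtheorem{rem}[theo]{{\bf Remark}}
\newcommand{\proof}{\noindent {\bf Proof :} }
\newcommand{\qed}{\hfill \rule{1.6mm}{1.6mm}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\us}{{\underline{s}}}
\numberwithin{equation}{section}

\title{Marginalized simulation of rare events in switching diffusions, uniformly in the switching rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider switching diffusions with additive noise, bounded Lipschitz drifts, and switching rates that vanish identically or have Lipschitz logarithms. We prove that a discretized Wonham filter simulates such a process with relative error $\ep$ on every event of probability at least $p$ determined by the continuous path and the final mode. The number of steps is $\ep^{-2}$ times a polynomial in the dimension, the number of modes, the horizon, the regularity constant and $\log(1/\ep p)$. It does not depend on the sizes of the rates. We deduce a bound on the total cost of marginalized splitting with a multilevel correction. Given a lower bound on the hitting probability and an upper bound $v\ge1$ on the asymptotic variance, it needs $v\ep^{-2}$ filter steps, up to a polynomial in the same quantities, $\log v$ and the number of levels. Operations on Brownian bridges between grid points are not counted.
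\end{abstract}

\section{Introduction}
Accidents in engineered systems are often modelled as the entrance of a diffusion into a critical set, the dynamics being subject to random changes of mode. Let $X(t)\in\RR^d$ be the continuous component and $\theta(t)\in\MM=\{1,\ldots,m\}$ the mode, with
\begin{gather}
dX(t)=b_{\theta(t)}(X(t))\,dt+dW(t),\label{model1}\\
\PP[\theta(t+u)=j\mid X(t)=x,\theta(t)=i]=\delta_{ij}+\lambda_{ij}(x)u+o(u).\label{model2}
\end{gather}
Here $W$ is a Wiener process, $\Lambda(x)=(\lambda_{ij}(x))$ is a rate matrix and the initial law is arbitrary. One wants the small probability $p$ that $X$ enters a set $B$ before time $T$.

Multilevel splitting estimates $p$ by replicating the trajectories that reach intermediate sets \cite{CER}. Rare modes may be missed by the particles, and \cite{KLL} remedies this by sampling per mode. Goswami and Le Gland \cite{GL} proposed not to sample the mode at all. Each particle carries instead the Wonham filter, that is, the conditional law of $\theta(t)$ given the past of $X$. They proved that the asymptotic variance $\bar V_n$ of this marginalized method is at most the variance $V_n$ of classical splitting. They left open whether an overall advantage remains once the filter has been paid for.

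Their comparison concerns exact processes, while the algorithm runs on a time grid. To settle the cost one must know how fine the grid has to be, and there are two difficulties. First, the bias must be small compared with $p$. An absolute error bound would call for a number of steps that is a power of $1/p$, which defeats the purpose of splitting. Second, the same model may contain very fast switches and very rare ones, with many scales between them. The usual error bounds for Euler schemes \cite{YZ}, \cite{SH} deteriorate as the rates grow, and the bounds for approximate Wonham filters in \cite{CF} also depend on the rate matrix. For a fast ergodic chain one can approximate the averaged drift, as is done in the recent work \cite{SYZ}. The closest uniform result that we know is due to Br\'ehier and Rakotonirina-Ricquebourg \cite{BR}. For one fast Ornstein--Uhlenbeck component they obtain an absolute weak error of order $\sqrt h$ on smooth functions of the final state, uniformly in the speed of that component.

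We remove both difficulties when the drifts are bounded and Lipschitz and each rate is an arbitrary nonnegative constant times a function with Lipschitz logarithm. Theorem \ref{main} gives a small relative error, simultaneously for all events of probability at least $p$ that depend on the path of $X$ and on $\theta(T)$. The number of steps is polynomial in $\log(1/p)$ and the other parameters, and is the same for all values of the constants in the rates. No irreducibility, reversibility, mixing rate or separation of scales is assumed. Theorem \ref{cost} then bounds the total number of filter steps needed by marginalized splitting, bias included, taking operations on Brownian bridges as free. The sizes of the rates enter this bound only through $\bar V_n$ and $\log(1/p)$. Hence any variance reduction beyond a polynomial factor is an overall gain. In Example \ref{example} the gain is $1/p$ up to logarithms.

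Marginalization is also the method of proof. The likelihood of a mode trajectory has one factor for each jump, and the number of jumps cannot be bounded. We therefore integrate the modes out first, and compare the resulting matrix valued likelihoods entry by entry. The main tool is an inequality for finite Markov chains, Theorem \ref{key}. It plays for finite times the role that the entrywise perturbation bounds of \cite{OC93} and \cite{TVW} play for invariant laws.

Section 2 describes the scheme and states the main theorem. Section 3 contains the estimates for finite chains. In Section 4 we prove the main theorem and show that its order in the step size is optimal. The particle approximation is analyzed in Section 5, and Section 6 concludes with the example.

\section{Discretized Wonham Filter}
We assume throughout that for some $\beta>0$, all $x,y\in\RR^d$, all $i$ and all $j\ne i$,
\begin{equation}\label{A}
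|b_i(x)|\le\beta,\qquad |b_i(x)-b_i(y)|\le\beta^2|x-y|,\qquad \lambda_{ij}(x)\le e^{\beta|x-y|}\lambda_{ij}(y).
\end{equation}
Multiplying each rate by its own nonnegative constant preserves \eqref{A}. Measures on $\MM$ are written as row vectors and $\mathbf 1$ is the column of ones. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Let $T/h$ be an integer and put $\us=h\lfloor s/h\rfloor$. Let $\PP^h$ be the law of the process which has the given initial law and, at time $s$, the drift $b_{\theta(\us)}(X(\us))$ and the rate matrix $\Lambda(X(\us))$. Under $\PP^h$ the path of $X$ can be simulated without the modes. Let $G(x,y,u)$ be the diagonal matrix with entries
$$\exp\big(b_i(x)\cdot(y-x)-u|b_i(x)|^2/2\big).$$
Draw $X(0)$ and let $\pi(0)$ be the conditional law of $\theta(0)$ given $X(0)$. A \emph{filter step} takes $(x,\pi)$ to $(y,\pi')$, where
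\begin{equation}\label{step}
y\sim\sum_i\pi^i\,{\cal N}(x+hb_i(x),hI),\qquad
\pi'=\frac{\pi\,G(x,y,h)\,e^{h\Lambda(x)}}{\pi\,G(x,y,h)\,\mathbf 1}.
\end{equation}
Consecutive points are joined by independent Brownian bridges. By Bayes' formula, $\pi$ is the exact filter under $\PP^h$ at the grid times, and the path has the law of $X$ under $\PP^h$. Its density with respect to Wiener measure, with the same law of $X(0)$, is the ordered product
\begin{equation}\label{Zh}
Z^h=\pi(0)\prod_{k=0}^{T/h-1}\Big(G(X(kh),X(kh+h),h)\,e^{h\Lambda(X(kh))}\Big)\mathbf 1 .
\end{equation}
The update of $\pi$ is the classical splitting-up discretization of a filter \cite{CL}, \cite{LG}. The new point is the following estimate.

\begin{theo}\label{main}
There is an absolute constant $C$ with the following property. Assume \eqref{A}. Let $0<\delta\le\ep\le1$ and $L=m+d+\log((1+\beta^2T)/\delta)$. If
\begin{equation}\label{hcond}
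\beta^2h\le\frac{\ep^2}{(1+\beta^2T)L^C},
\end{equation}
then every event $A$ determined by $(X(t))_{t\le T}$ and $\theta(T)$ satisfies
\begin{equation}\label{close}
\PP(A)\le e^\ep\,\PP^h(A)+\delta,\qquad \PP^h(A)\le e^\ep\,\PP(A)+\delta .
\end{equation}
\end{theo}

With $\delta=\ep p$, it follows that $\lceil(1+\beta^2T)^2L^C\ep^{-2}\rceil$ steps give relative error at most $3\ep$ for all such events of probability at least $p$. Integrating over level sets extends \eqref{close} to expectations of functions with values in $[0,1]$.

\begin{rem}\label{arith}\rm
The arithmetic cost of a step can also be made independent of the rates. Let $K=\Lambda(x)$ and let $M$ be a power of $2$. The stochastic matrix $(I-hK/M)^{-M}$ needs one inversion and $\log_2M$ squarings. It equals $\EE e^{hSK}$, where $S$ is the average of $M$ independent standard exponential variables. By \eqref{steep} below, the rows of $uKe^{uK}$, which sum to zero, have $\ell^1$ norm at most $2m$. So the rows of $e^{hSK}-e^{hK}$ have norm at most $\min(2,2m|\log S|)\le4m|S-1|$. Using $(I-hK/M)^{-M}$ in place of $e^{hK}$ therefore changes the law of $((X(t))_{t\le T},\theta(T))$ by at most $4mT/(h\sqrt M)$ in total variation. Thus $O(md+m^3\log(2mT/h\delta))$ operations on real numbers per step give \eqref{close} with $4\delta$ in place of $\delta$.
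\end{rem}

\begin{rem}\rm
The theorem fails for arbitrary multiples of a rate that is merely Lipschitz. Take $d=1$, $m=2$, $b=0$, $\lambda_{12}(x)=a\max(x,0)$, $\lambda_{21}=0$, and start from $(0,1)$. Consider the event that $X\le0$ at all grid times and $\theta(T)=2$. Its probability under $\PP^h$ is zero. As $a\to\infty$, its probability under $\PP$ tends to the probability that a Gaussian random walk stays negative for $T/h$ steps, which is of order $\sqrt{h/T}$.
\end{rem}

\section{Estimates for a Frozen Rate Matrix}
In this section and the next, $\ell\ge m+d$ is an integer, and $a\lesssim a'$ means $a\le\ell^Ca'$. Inequalities and moduli of matrices are taken entrywise.

Let $K$ be any rate matrix on $\MM$ and $P_t=e^{tK}$. We use the steepest increase theorem of O'Cinneide and Yao \cite{OC99}, \cite{YAO} (see also \cite{HE}). It states that if $f$ is the density of the absorption time of a Markov chain with $m$ transient states, then $f(t)/t^{m-1}$ is nonincreasing. If $K$ is irreducible, start the chain at $i$ and kill it at rate $a$ while it is in $j$. Then $f(t)/a\to P_t(i,j)$ as $a\to0$. Irreducible matrices are dense, so for every $K$,
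\begin{equation}\label{steep}
t^{1-m}P_t\ \text{ is nonincreasing},\qquad tKP_t\le(m-1)P_t .
\end{equation}
Define
$$R_t=(I-tK)^{-1}=\int_0^\infty e^{-u}P_{tu}\,du,\qquad \Phi_t=P_t+e^{-\ell}R_t^2 .$$
All errors will be measured against $\Phi_t$. The added term has negligible mass, and it keeps the entries of $\Phi_t$ from decaying too quickly.

These matrices are nonnegative and commute, and $R_t$ is stochastic. A change of variable gives $R_s\le(t/s)R_t$ for $s\le t$. Since $R_t^2=\int_0^\infty ue^{-u}P_{tu}\,du$ and $P_{tu}\ge u^{m-1}P_t$ for $u\le1$,
\begin{equation}\label{avg}
tP_t\le m\int_0^tP_u\,du,\qquad P_t\le e(m+1)R_t^2 .
\end{equation}
For $z>0$, call a row vector $\mu\ge0$ \emph{$z$-excessive} if $\mu K\le z\mu$. In that case
\begin{equation}\label{exc}
\mu P_u\le e^{zu}\mu,\qquad \mu R_r\le(1-zr)^{-1}\mu\quad\text{if } zr<1 .
\end{equation}
As $tR_tK=R_t-I$, the rows of $R_t$ and of $R_t^2$ are $1/t$-excessive.

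\begin{lem}\label{env}
There is a number $\kappa$, depending only on $m$ and $\ell$, with $2m\le\kappa\lesssim1$, such that for all $s\ge0$ and $t>0$:
\begin{itemize}
\item[(i)] the rows of $\Phi_t$ are $m/t$-excessive;
\item[(ii)] $\Phi_s\Phi_t\lesssim\Phi_{s+t}$;
\item[(iii)] $t|KP_t|\le\kappa\Phi_t$;
\item[(iv)] $\Phi_s\le2\Phi_t$ if $t-t/\kappa\le s\le t$.
\end{itemize}
\end{lem}
\proof Part (i) follows from \eqref{steep} and the excessivity of the rows of $R_t^2$.

For (ii) we may assume $s\le t$. By \eqref{exc}, $R_sR_t\le2R_sR_{s+t}\le4R_{s+t}$. By \eqref{avg},
$$\Phi_s\Phi_t-P_{s+t}\lesssim e^{-\ell}R_s^2R_t^2\le16e^{-\ell}R_{s+t}^2 .$$

In (iii) only $-KP_t$ remains to be bounded. Let $\phi(u)=P_u(i,j)$. We may assume $\phi(t)>0$, since otherwise $\phi$ vanishes identically. Put
$$s=t-\frac t{2m},\qquad z=\frac{(\ell+1)m}s,\qquad\psi(u)=e^{-zu}\phi(u).$$
For $v\ge s$, \eqref{steep} gives $(zI-K)P_{v/(\ell+1)}\ge0$. Raising this matrix to the power $\ell+1$ shows that $\rho(v):=(-1)^{\ell+1}\psi^{(\ell+1)}(v)\ge0$. All derivatives of $\psi$ decay exponentially, so Taylor's formula yields the usual representation of a multiply monotone function \cite{WI},
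$$\psi(u)=\frac1{\ell!}\int_s^\infty(v-u)_+^\ell\,\rho(v)\,dv,\qquad u\ge s.$$
By Minkowski's inequality $\psi^{1/\ell}$ is convex on $[s,\infty)$. Hence $-(\psi^{1/\ell})'(t)\le\psi(s)^{1/\ell}/(t-s)$. Since $-\phi'(t)\le-e^{zt}\psi'(t)$ and $z(t-s)\le2\ell$, we obtain
$$-t\phi'(t)\le2m\ell e^2\phi(t)^{1-1/\ell}\phi(s)^{1/\ell}\le2m\ell e^3\big(\phi(t)+e^{-\ell}\phi(s)\big).$$
Moreover $P_s\lesssim R_s^2\le4R_t^2$. Thus $t|KP_t|\le\kappa_0\Phi_t$ with $\kappa_0\lesssim1$.

Finally $t\frac d{dt}R_t^2=2(R_t^3-R_t^2)\ge-2R_t^2$, so $t^{\kappa_0+2}\Phi_t$ is nondecreasing. With $\kappa=2(\kappa_0+2+m)$, Bernoulli's inequality gives (iv). \qed

\medskip
For a real or complex column vector $f$ define
$$\VV f(i)=\sum_{j\ne i}K_{ij}\,|f(j)-f(i)| .$$
We apply $\VV$ to matrices column by column. This quantity bounds the change in $Kf$ when each rate is changed by a bounded fraction of itself.

\begin{lem}\label{var}
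Let $\mu$ be $z$-excessive. Then
\begin{itemize}
\item[(i)] $\mu\VV f\le2m(\mu|Kf|+z\mu|f|)$ for every complex $f$;
\item[(ii)] $\int_0^\infty e^{-zu}\mu\VV(P_uf)\,du\lesssim\mu|f|$ for every real $f$.
\end{itemize}
\end{lem}
\proof (i) The triangle inequality gives Kato's inequality $K|f|\ge-|Kf|$. Fix $i$ and let $g=|f-f(i)\mathbf 1|$. Then $Kg\ge-|Kf|$ and $Kg(i)=\VV f(i)$. The vector $w=g+|f|-|f(i)|\mathbf 1$ satisfies $0\le w\le2|f|$. Therefore
$$2z\mu|f|\ge\mu Kw=\mu Kg+\mu K|f|\ge\mu(i)\VV f(i)-2\mu|Kf| .$$
Sum over $i$.

(ii) Write $\|f\|=\mu|f|$, and let $\nu=z\mu-\mu K\ge0$. By \eqref{avg},
$$-u\mu KP_u\le u\nu P_u\le me^{zu}\int_0^\infty e^{-zv}\nu P_v\,dv=me^{zu}\mu .$$
By \eqref{steep}, $|uKP_u|\le2mP_u-uKP_u$. Hence, for all complex $f$,
$$\|P_uf\|\le e^{zu}\|f\|,\qquad\|KP_uf\|\le\frac{3m}ue^{zu}\|f\| .$$
Let ${\rm Re}\,\zeta=z$ and $F=(\zeta I-K)^{-1}f=\int_0^\infty e^{-\zeta v}P_vf\,dv$. For any $u>0$,
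$$\zeta F=e^{-\zeta u}(KP_uF+P_uf)+\zeta\int_0^ue^{-\zeta v}P_vf\,dv .$$
The choice $u=6m/|\zeta|$ gives $|\zeta|\|F\|\le\frac12|\zeta|\|F\|+(1+6m)\|f\|$. So $|\zeta|\|F\|\le14m\|f\|$ and $\|KF\|\le15m\|f\|$. By (i), $\mu\VV F\le58m^2\|f\|$.

To return to the time variable we use a Hankel operator argument from linear systems theory \cite{BD}, \cite{GCP}. Fix $i\ne j$ and put
$$g(u)=e^{-zu}\mu(i)K_{ij}\big(P_uf(j)-P_uf(i)\big),\qquad u\ge0 .$$
We have just shown that the Fourier transform of $g$ is bounded by $58m^2\|f\|$. By Plancherel's theorem, so is the norm of the operator with kernel $g(u+v)$ on $L^2(0,\infty)$. This operator is symmetric, and it has rank at most $m$ because $P_{u+v}=P_uP_v$. Thus $g(u+v)=\sum_k\sigma_ke_k(u)e_k(v)$, with at most $m$ terms, continuous orthonormal functions $e_k$, and $|\sigma_k|\le58m^2\|f\|$. Setting $v=u$ gives
$$\int_0^\infty|g(u)|\,du\le2\sum_k|\sigma_k|\le116m^3\|f\|.$$
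Sum over the pairs $(i,j)$. \qed

\begin{theo}\label{key}
For every rate matrix $K$ on $\MM$ and all $s,u,t>0$,
\begin{gather}
\Phi_s\,\VV P_u\lesssim\Big(\frac1s+\frac1u\Big)\Phi_{s+u},\label{point}\\
\int_0^t\Phi_s\,\VV P_{t-s}\,ds\lesssim\Phi_t .\label{integ}
\end{gather}
\end{theo}
\proof Lemma \ref{var}(i), applied to the rows of $\Phi_s$, bounds the left side of \eqref{point} by $2m(\Phi_s|KP_u|+\frac ms\Phi_sP_u)$. Then \eqref{point} follows from Lemma \ref{env}(ii),(iii).

Put $r=t/\kappa$. By \eqref{point}, the integral in \eqref{integ} over $[r,t-r]$ is $\lesssim(t/r)\Phi_t\lesssim\Phi_t$.

On $[t-r,t]$ we have $\Phi_s\le2\Phi_t$. Apply Lemma \ref{var}(ii) to the rows of $\Phi_t$ and the columns of $I$, with $z=m/t$. As $zr\le1/2$, this part of the integral is $\lesssim\Phi_t$.

It remains to treat $[0,r]$. Since $\frac d{ds}(sR_s)=R_s^2$ and $\int_0^rP_s\,ds\le erR_r$, we have $\int_0^r\Phi_s\,ds\le4rR_r$. For $s\le r$ the triangle inequality gives
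$$\VV P_{t-s}\le\VV P_t+\int_{t-r}^t\VV(KP_u)\,du .$$
Let $u\in[t-r,t]$. Lemma \ref{env} and the identity $K^2P_u=(KP_{u/2})^2$ give $|K^kP_u|\lesssim t^{-k}\Phi_t$ for $k=0,1,2$. Also $R_r\Phi_t=\Phi_tR_r\le2\Phi_t$ by \eqref{exc}. Applying Lemma \ref{var}(i) to the rows of $R_r$, we get for $k=0,1$
$$R_r\VV(K^kP_u)\le2m\big(R_r|K^{k+1}P_u|+r^{-1}R_r|K^kP_u|\big)\lesssim t^{-k-1}\Phi_t .$$
So the integral over $[0,r]$ is $\lesssim r(t^{-1}+rt^{-2})\Phi_t\lesssim\Phi_t$. \qed

\section{Comparison of the Marginal Likelihoods}
Replacing $(X(t),\theta(t))$ by $(\beta X(t/\beta^2),\theta(t/\beta^2))$, we may assume $\beta=1$. We first work on a short interval $[0,\tau]$, from a fixed point $x$. Put $K=\Lambda(x)$, and let $r\le1/\ell$ and $h\le\tau\le r^2$.

Until the end of Lemma \ref{local}, we replace $\Lambda(y)$ by its value at the projection of $y$ onto the closed ball of radius $r$ about $x$. Write $D_s=\Lambda(X(s))-K$. By \eqref{A}, off the diagonal,
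\begin{equation}\label{D}
\Lambda(y)\le2K,\qquad|D_s|\le2\min(r,|X(s)-x|)K,\qquad|D_s-D_u|\le2|X(s)-X(u)|K .
\end{equation}
Let $H_s$ be the diagonal matrix with the vector entries $b_i(X(s))$.

Under $\QQ$, let $X$ be a Wiener process started at $x$. Define the matrix $U_t$ by
$$\PP_{x,i}(A,\ \theta(t)=j)=\EE_\QQ[I_A\,U_t(i,j)],\qquad A\in\FF^X_t,$$
and define $\hat U_t$ in the same way from $\PP^h$. If the drift is removed by Girsanov's theorem, then given $X$ the mode is a Markov chain with rates $\Lambda(X(s))$, respectively $\Lambda(X(\us))$. So $U$ solves the Zakai equation $dU_s=U_s\Lambda(X(s))\,ds+U_sH_s\cdot dX(s)$. The process $\hat U$ is continuous, and
$$\hat U_s=\hat U_\us G_sE_s,\qquad G_s=G(X(\us),X(s),s-\us),\qquad E_s=e^{(s-\us)\Lambda(X(\us))} .$$
Put $\hat Y_s=\hat U_\us G_sH_\us E_s$, so that $|\hat Y_s|\le\hat U_s$. It\^o's formula gives
\begin{align}
U_t&=P_t+\int_0^tU_sD_sP_{t-s}\,ds+\int_0^tU_sH_sP_{t-s}\cdot dX(s),\label{mild}\\
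\hat U_t&=P_t+\int_0^t\hat U_sD_\us P_{t-s}\,ds+\int_0^t\hat Y_sP_{t-s}\cdot dX(s).\label{mildh}
\end{align}

For a random matrix $Y$ with scalar or vector entries, let $\|Y\|_q$ be the matrix of the $L^q(\QQ)$ norms of the entries. For a process, let $[Y]_q$ be the least $a$ such that $\|Y_t\|_q\le a\Phi_t$ for all $t\le\tau$. We only use $2\le q\le4\ell$. In this range $\|X(s)-X(u)\|_q\lesssim|s-u|^{1/2}$, and the inequalities of Burkholder and Minkowski give, for adapted $\RR^d$ valued $y$,
\begin{equation}\label{bdg}
\Big\|\int_0^ty_s\cdot dX(s)\Big\|_q\lesssim\Big(\int_0^t\|y_s\|_q^2\,ds\Big)^{1/2}.
\end{equation}
With Lemma \ref{env}(ii) this yields
\begin{equation}\label{S}
\Big\|\int_0^tY_sP_{t-s}\cdot dX(s)\Big\|_q\lesssim\sqrt t\,[Y]_q\,\Phi_t .
\end{equation}
Next suppose that $D'_s$ has zero row sums and that $|D'_s|\le\chi_sK$ off the diagonal, where $\chi_s$ is a random scalar. Then $|D'_sP_u|\le\chi_s\VV P_u$. Minkowski's inequality and \eqref{integ} give
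\begin{equation}\label{R}
\Big\|\int_0^tY_sD'_sP_{t-s}\,ds\Big\|_q\lesssim[\chi Y]_q\,\Phi_t .
\end{equation}

\begin{lem}\label{local}
There is an absolute constant $C_1\ge1$ such that, if $r=\ell^{-C_1}$ and $h\le\tau\le r^2$, then
$$[U-P]_{4\ell}\le\frac1{2e},\qquad[\hat U-P]_{4\ell}\le\frac1{2e},\qquad[U-\hat U]_{2\ell}\lesssim\sqrt h .$$
\end{lem}
\proof The constants hidden in $\lesssim$ below do not depend on $C_1$.

\emph{Step 1: size of the likelihoods.} We first check that $[U]_{4\ell}$ is finite. The entry $U_t(i,j)$ is an integral over the mode trajectories from $i$ to $j$. The integrand is at most the product of the numbers $2K_{kl}$ over the jumps, times a Girsanov exponential whose $L^q$ norm is at most $e^{qt/2}$. With $\bar k=\max_i|K_{ii}|$, Minkowski's inequality and \eqref{steep} give
$$\|U_t\|_q\le e^{qt/2}e^{2t(K+\bar kI)}\le e^{qt/2+2\bar kt}\,2^{m-1}P_t .$$
Now \eqref{mild}, \eqref{S} and \eqref{R} show that $[U-P]_{4\ell}\lesssim r[U]_{4\ell}\le r(1+[U-P]_{4\ell})$. For large $C_1$ this proves the first claim. The same argument applies to $\hat U$. It also applies to $e^{t\Lambda(y)}$, for which there is no stochastic integral, and gives
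\begin{equation}\label{Ebound}
e^{t\Lambda(y)}\le2\Phi_t,\qquad y\in\RR^d,\ t\le\tau .
\end{equation}

\emph{Step 2: regularity in time.} Let $\omega(t)=\min(1,h/t)$. Then $\int_0^\infty\omega^2=2h$ and $\sqrt t\,\omega(t)\le\sqrt h$. We claim that
\begin{equation}\label{reg}
\|\hat U_s-\hat U_\us\|_{2\ell}\lesssim(\sqrt h+\omega(s))(\Phi_s+\Phi_\us).
\end{equation}
Fix $\sigma\in[0,h]$ and extend all matrix functions by zero to negative times. Write $\partial Y_t=Y_t-Y_{t-\sigma}$ and $\Psi_t=\Phi_t+\Phi_{t-\sigma}$. By translation, \eqref{integ} holds with $\Psi$ in place of $\Phi$. Hence so does \eqref{R}, if $[\,\cdot\,]_q$ is defined through $\Psi$. We have
\begin{equation}\label{dP}
|\partial P_t|\lesssim\omega(t)\Psi_t .
\end{equation}
For $t\ge\kappa h$ this follows from Lemma \ref{env}(iii),(iv). For $t<\kappa h$ it holds because $\omega(t)\ge1/\kappa$.

Let $J=\hat U-P$. Let $a$ be the least number such that $\|\partial J_t\|_{2\ell}\le a\Psi_t$ for all $t\le\tau$; it is finite by Step 1. From \eqref{mildh},
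\begin{align*}
\partial J_t={}&\int_0^t\Big((\partial J_s)D_\us+(\partial P_s)D_\us+\hat U_{s-\sigma}(D_\us-D_{\underline{s-\sigma}})\Big)P_{t-s}\,ds\\
&+\int_0^t\hat Y_s\,\partial P_{t-s}\cdot dX(s).
\end{align*}
Estimate the first integral by \eqref{R} and \eqref{D}. Its first term contributes $\lesssim ra\Psi_t$. The second contributes $\lesssim\sqrt h\,\Psi_t$, by \eqref{dP} and $\|X(\us)-x\|_{2\ell}\lesssim\sqrt s$. So does the third, by H\"older's inequality and Step 1, since the two grid times differ by at most $h$.

The stochastic integrand has norm $\lesssim\omega(t-s)\Phi_s\Psi_{t-s}\lesssim\omega(t-s)\Psi_t$. By \eqref{bdg} it also contributes $\lesssim\sqrt h\,\Psi_t$. Thus $a\lesssim ra+\sqrt h$, and $a\lesssim\sqrt h$ when $C_1$ is large. Taking $\sigma=s-\us$ and adding \eqref{dP} proves \eqref{reg}.

\emph{Step 3: the error.} Let $\Delta=U-\hat U$ and $\Xi_s=\hat U_sH_s-\hat Y_s$. Then
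$$\Delta_t=\int_0^t\big(\Delta_sD_s+\hat U_s(D_s-D_\us)\big)P_{t-s}\,ds+\int_0^t(\Delta_sH_s+\Xi_s)P_{t-s}\cdot dX(s).$$
We shall prove
\begin{equation}\label{Xi}
\Big\|\int_0^t\Xi_sP_{t-s}\cdot dX(s)\Big\|_{2\ell}\lesssim\sqrt h\,\Phi_t .
\end{equation}
Together with \eqref{S}, \eqref{R} and H\"older's inequality, this gives $[\Delta]_{2\ell}\lesssim r[\Delta]_{2\ell}+\sqrt h$, and the lemma follows.

For $t\le\kappa h$, \eqref{Xi} follows from \eqref{S} and $|\Xi|\le2\hat U$. Let $t>\kappa h$, so that $\Phi_v\le2\Phi_t$ for $v\in[t-h,t]$. Fix $s\in(0,t)$, put $u=t-s$, and decompose
$$\Xi_s=\hat U_s(H_s-H_\us)+(\hat U_s-\hat U_\us)H_\us-\hat U_\us(G_s-I)H_\us E_s-\hat U_\us H_\us(E_s-I).$$
Multiply each term on the right by $P_u$ and take $\|\cdot\|_{2\ell}$, using Lemma \ref{env}(ii) for the products.

The entries of the diagonal matrices $H_s-H_\us$ and $G_s-I$ have $L^{4\ell}$ norm $\lesssim\sqrt h$. For the latter, use \eqref{bdg} and $\ell h\le1$. By Step 1 and \eqref{Ebound}, the first and third terms give $\lesssim\sqrt h\,\Phi_t$. By \eqref{reg}, the second gives $\lesssim(\sqrt h+\omega(s))\Phi_t$.

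The fourth gives $\lesssim\Phi_t$ by \eqref{Ebound}. In addition,
$$|(E_s-I)P_u|\le\int_0^{s-\us}e^{v\Lambda(X(\us))}\,|\Lambda(X(\us))P_u|\,dv\le4\int_0^{s-\us}\Phi_v\,\VV P_u\,dv .$$
For $s\ge2h$ we have $\us\ge s/2$, and \eqref{point} then bounds the fourth term by $\lesssim h(1/s+1/u)\Phi_t$. Altogether
$$\|\Xi_sP_{t-s}\|_{2\ell}\lesssim\big(\sqrt h+\omega(s)+\omega(t-s)\big)\Phi_t ,$$
and \eqref{bdg} gives \eqref{Xi}. \qed

\medskip
We now return to the original rates.

\begin{lem}\label{block}
There is an absolute constant $C_2$ such that the following holds with $\tau=\ell^{-C_2}$, $h\le\tau$ and some $\ep_1\lesssim\sqrt h$. Fix $(x,i)$ and $t\le\tau$, and consider the densities of $((X(s))_{s\le t},\theta(t))$ under $\PP_{x,i}$ and $\PP^h_{x,i}$. Let ${\cal G}$ be the event that both are positive and that both of their ratios lie in $[1-\ep_1,1+\ep_1]$. Then ${\cal G}$ has probability at least $1-16e^{-\ell}$ under each law.
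\end{lem}
\proof Let $r,U,\hat U$ be as in Lemma \ref{local}, and take $C_2\ge2C_1$. With $j=\theta(t)$, consider three conditions:
\begin{itemize}
\item[(a)] $X$ stays in the ball of radius $r$ about $x$ up to time $t$;
\item[(b)] $P_t(i,j)>3e^{-\ell}R_t^2(i,j)$;
\item[(c)] at the entry $(i,j)$, both $|U_t-P_t|$ and $|\hat U_t-P_t|$ are at most $\Phi_t/2$, and $|U_t-\hat U_t|\le e[U-\hat U]_{2\ell}\Phi_t$.
\end{itemize}
Under (a) the two densities equal $U_t(i,j)$ and $\hat U_t(i,j)$. Under (b) and (c) these exceed $\Phi_t(i,j)/4$. So the three conditions imply ${\cal G}$, with $\ep_1\lesssim\sqrt h$. Because of (a), the probability that they all hold can be computed with the modified rates.

The drift is bounded by $1$, so under either law $\sup_{s\le\tau}|X(s)-x|$ has $L^\ell$ norm $\lesssim\sqrt\tau$. For large $C_2$ this norm is at most $r/e$, and (a) fails with probability at most $e^{-\ell}$.

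We have $\|U_t\|_2,\|\hat U_t\|_2\le2\Phi_t$. A mode $j$ violating (b) has $\Phi_t(i,j)\le4e^{-\ell}R_t^2(i,j)$. So (b) fails with probability at most $8e^{-\ell}$.

For each fixed $j$, Markov's inequality shows that (c) fails with $\QQ$-probability at most $3e^{-2\ell}$. By the Cauchy--Schwarz inequality, (c) fails under either law with probability at most $\sum_j2\Phi_t(i,j)\sqrt3\,e^{-\ell}\le7e^{-\ell}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main} :} We join the short intervals by the martingale argument of the composition theorem in \cite{DRV}. Let $\ell=\lceil C_3L\rceil$, with $C_3\ge2$ chosen below. If $C$ is large, \eqref{hcond} ensures $h\le\tau$ and $\ep_1\le1/2$. Cut $[0,T]$ at grid times into $\nu\le1+2T/\tau\lesssim1+T$ blocks of length at most $\tau$. Both laws are Markov at grid times. So the density of $X$ together with the modes at the ends of the blocks is the product of the densities of Lemma \ref{block}.

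Let ${\cal G}_k$ be the event of that lemma for block $k$. On ${\cal G}_k$ let $1+\xi_k$ be the density under $\PP^h$ divided by the density under $\PP$, and put $\xi_k=0$ elsewhere. Then $|\xi_k|\le\ep_1$. Under $\PP$, the conditional mean of $\xi_k$ given the earlier blocks is the difference of the two conditional probabilities of ${\cal G}_k$. Its modulus is at most $16e^{-\ell}$.

Use the Azuma--Hoeffding inequality and $\log(1+\xi_k)\ge\xi_k-\xi_k^2$. Outside an event of $\PP$-probability at most $(16\nu+1)e^{-\ell}$, all the ${\cal G}_k$ occur and the logarithm of the full density ratio satisfies
$$\sum_k\log(1+\xi_k)\ge-\ep_1\sqrt{2\nu\ell}-\nu\ep_1^2-16\nu e^{-\ell}.$$
Since $(1+T)e^{-\ell/2}\le\delta$, an absolute choice of $C_3$ gives $(16\nu+1)e^{-\ell}\le\delta/2\le\ep/2$. Since $\nu\ep_1^2\lesssim(1+T)h$, a large $C$ in \eqref{hcond} makes the right side at least $-\ep$. This proves the first inequality in \eqref{close}. Lemma \ref{block} is symmetric in the two laws, so the second follows in the same way. \qed

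\medskip
Theorem \ref{main} with $\delta=\ep$ bounds the total variation distance by $2\ep$. The next result shows that for $\beta=1$ and $T\ge1$ the number of steps $T^2\ep^{-2}$ is optimal up to logarithms, among all schemes that fill a uniform grid with Brownian bridges.

\begin{theo}\label{lower}
Let $\nu=T/h$ be an integer and $Th\le1$. Take $d=1$, $m=2$, $b_1=1$, $b_2=-1$ and $\lambda_{12}=\lambda_{21}=1/h$. Consider any process which, given its values at the multiples of $h$, consists of independent Brownian bridges. Its law on $[0,T]$ is at total variation distance at least $c\sqrt{Th}$ from the law of $X$.
\end{theo}
\proof Let
$$S=\frac1h\sum_{k=0}^{\nu-1}\big(2X(kh+h/2)-X(kh)-X(kh+h)\big)^2 .$$
For a process made of bridges, $S$ has the law $\chi^2_\nu$. Under $\PP$, given $\theta$, it has the noncentral law with $\nu$ degrees of freedom and parameter $\gamma=h^{-1}\sum_ka_k^2$. Here $a_k$ is the difference of the integrals of the drift over the two halves of step $k$. Clearly $\gamma\le T\le\sqrt\nu$. By scaling and symmetry, $\EE\gamma=cT$.

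The noncentral law is that of $\chi^2_{\nu+2M}$, where $M$ is Poisson with mean $\gamma/2$. For integers $0\le j\le\sqrt\nu$, Stirling's formula gives
$$\PP(\chi^2_{\nu+2j+2}>\nu)-\PP(\chi^2_{\nu+2j}>\nu)=\frac{e^{-\nu/2}(\nu/2)^{\nu/2+j}}{\Gamma(\nu/2+j+1)}\ge\frac c{\sqrt\nu},$$
and the difference is positive for all $j$. Also $\min(M,\sqrt\nu)\ge M-M^2/(4\sqrt\nu)$, and the right side has conditional mean at least $\gamma/4$. Hence $\PP(S>\nu)-\PP(\chi^2_\nu>\nu)\ge cT/\sqrt\nu=c\sqrt{Th}$. \qed

\section{Particle Approximations and Overall Cost}
Let $B=B_n\subset\cdots\subset B_0=\RR^d$ be closed sets, $n\ge1$, and let $T_k$ be the entrance time of $X$ into $B_k$. Put $A_k=\{T_k\le T\}$, let $A_{-1}$ be the sure event, and suppose $p=\PP(A_n)>0$. For $k<n$ let $\FF_k$ be generated by $X$ up to $T_k\wedge T$, and let $\FF_n=\FF^X_T$. In this notation, the asymptotic relative variance $\bar V_n$ of marginalized splitting \cite[Section 5]{GL} is given by
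\begin{equation}\label{Vbar}
\bar V_n=\sum_{k=0}^n\Big(\frac{\PP(A_{k-1})\,\EE[\PP(A_n\mid\FF_k)^2]}{p^2}-1\Big).
\end{equation}
The variance $V_n$ of classical splitting is obtained by adjoining $\theta(T_k\wedge T)$ to $\FF_k$. In both sums every term is nonnegative.

We measure cost by the number of filter steps, a factor of \eqref{Zh} counting as one step. We assume that the entrance times of a Brownian bridge into the $B_k$, and its values at further times, can be sampled consistently, and we do not charge for this. These operations involve neither $b$ nor $\Lambda$, but for general sets the assumption is an idealization. If the sets are monitored at finitely many dates only, the operations reduce to Gaussian draws. The proofs cover that case too, as they use only that the $T_k$ are nondecreasing stopping times of $X$.

The estimator has two stages. The first is the algorithm of \cite{GL}, run under $\PP^{h_0}$ for a coarse step $h_0$. Generation $0$ consists of $N$ independent initial points. To obtain generation $k$, draw $N$ parents independently and uniformly among the members of generation $k-1$ that lie in $A_{k-1}$. Continue each of them under its conditional law given $\FF_{k-1}$, up to $T_k\wedge T$ if $k<n$ and up to $T$ if $k=n$. If a parent was stopped at a time $s$ inside a step, the rest of that step is again a Gaussian mixture, with weights proportional to $\pi(\us)G(X(\us),X(s),s-\us)$. Denoting the resulting paths by $\xi_k^i$, set
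$$\Gamma_k^N=\langle\Gamma_{k-1}^N,1\rangle\,\frac1N\sum_{i=1}^NI_{A_k}(\xi_k^i)\,\delta_{\xi_k^i},\qquad\langle\Gamma^N_{-1},1\rangle=1 .$$
If no path survives, the later measures and the estimator are zero. By induction on $k$, the mean of $\langle\Gamma_k^N,F\rangle$ is $\EE^{h_0}[FI_{A_k}]$ for bounded $\FF_k$-measurable $F$.

The second stage reduces the bias by a telescoping sum, as in multilevel Monte Carlo \cite{GI}. Let $h_j=4^{-j}h_0$, and let $Z_j=Z^{h_j}$ be the marginal likelihood \eqref{Zh}. For $j=1,\ldots,J$ draw $N_j=J4^{J-j}$ paths $\zeta_j^i$ independently and uniformly among the final survivors, and put
\begin{equation}\label{est}
\hat p=\langle\Gamma_n^N,1\rangle\Big(1+\sum_{j=1}^J\frac1{N_j}\sum_{i=1}^{N_j}\frac{Z_j-Z_{j-1}}{Z_0}(\zeta_j^i)\Big).
\end{equation}
No mode is sampled in either stage.

\begin{lem}\label{part}
Suppose that \eqref{close} holds for $h_0$ with $\ep=1$ and $\delta\le p^2$. Let $v\ge\bar V_n+n+1$, and let $F$ be $\FF_n$-measurable with $0\le F\le I_{A_n}$. Then, with probability at least $0.95$,
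$$\big|\langle\Gamma_n^N,F\rangle-\EE^{h_0}F\big|\le Cp\sqrt{nv/N}.$$
\end{lem}
\proof Let $f_k=\PP^{h_0}(A_n\mid\FF_k)$ and $g_k=\PP(A_n\mid\FF_k)$. By \eqref{close},
$$\EE^{h_0}f_k^2=2\EE^{h_0}[f_kI_{A_n}]-\EE^{h_0}f_k^2\le2e\,\EE[f_kg_k]-e^{-1}\EE f_k^2+3\delta\le e^3\EE g_k^2+3\delta .$$
Now $\delta\le p^2\le\EE g_k^2$, and $\PP^{h_0}(A_{k-1})\le(e+1)\PP(A_{k-1})$. Hence \eqref{Vbar} gives
\begin{equation}\label{stable}
\sum_{k=0}^n\PP^{h_0}(A_{k-1})\,\EE^{h_0}f_k^2\le Cvp^2 .
\end{equation}
Let $F_k=\EE^{h_0}[F\mid\FF_k]\le f_k$. The sequence $\langle\Gamma_k^N,F_k\rangle$ is a martingale, with value $\EE^{h_0}F$ at $k=-1$. Its increment at $k=0$ has variance at most $\EE^{h_0}f_0^2/N$. For $k\ge1$ the conditional variance of the increment is at most
$$N^{-1}\langle\Gamma_{k-1}^N,1\rangle\,\big\langle\Gamma_{k-1}^N,\EE^{h_0}[F_k^2\mid\FF_{k-1}]\big\rangle,$$
and the last bracket has mean at most $\EE^{h_0}f_k^2$.

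Multiply the $k$th increment by the indicator of $\langle\Gamma_{k-1}^N,1\rangle\le40n\,\PP^{h_0}(A_{k-1})$. By Markov's inequality this alters the martingale with probability at most $1/40$. By \eqref{stable} the new martingale has variance at most $Cnvp^2/N$. Chebyshev's inequality completes the proof. \qed

\begin{theo}\label{cost}
Assume \eqref{A}. Let $0<\ep<1$, and let numbers $0<p_0\le p$ and $v\ge\bar V_n+n+1$ be given. Then $h_0,N,J$ can be chosen, as functions of $m,d,\beta,T,n,\ep,p_0,v$ only, so that $|\hat p/p-1|\le\ep$ with probability at least $3/4$, and so that the number of filter steps is at most
$$\frac{n^2v}{\ep^2}\,(1+\beta^2T)^2\Big(m+d+\log\frac{(1+\beta^2T)v}{\ep p_0}\Big)^C .$$
Here $C$ is absolute, and operations on Brownian bridges are not counted.
\end{theo}
\proof It suffices to obtain relative error $C\ep$ when $\ep=2^{-J}$ is below a small absolute constant. Put
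$$N=\lceil nv/\ep^2\rceil,\qquad\delta=\ep^2p_0^2/N,\qquad\ep_j=2^{-j}.$$
Let $h_0$ be the largest step allowed by Theorem \ref{main} for the pair $(1,\delta)$. Then \eqref{close} holds for $h_j$ with the pair $(\ep_j,\delta)$, for $0\le j\le J$.

Let $Z$ be the density of $X$ under $\PP$ with respect to Wiener measure. Apply the first inequality of \eqref{close} to $\{Z>e^{2\ep_j}Z_j\}$ and the second to $\{Z_j>e^{2\ep_j}Z\}$. These sets then have $\PP$-probability at most $2\delta/\ep_j$ and $\delta/\ep_j$. Their union ${\cal B}$ over $0\le j\le J$ therefore satisfies
$$\PP({\cal B})\le6\delta/\ep,\qquad\PP^{h_0}({\cal B})\le18\delta/\ep .$$

Let $F=I_{A_n\setminus{\cal B}}\,Z/Z_0$. Then $F\le e^2I_{A_n}$, and $\EE^{h_0}F=\PP(A_n\setminus{\cal B})$ is within $6\ep p$ of $p$. Also $p/3\le\PP^{h_0}(A_n)\le3p$ by \eqref{close}. Apply Lemma \ref{part} to $e^{-2}F$ and to $I_{A_n}$. With probability at least $0.9$,
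\begin{equation}\label{good}
|\langle\Gamma_n^N,F\rangle-p|\le C\ep p,\qquad p/4\le\langle\Gamma_n^N,1\rangle\le4p .
\end{equation}
On this event each survivor has mass at least $p/(4N)$. By Markov's inequality for $\Gamma_n^N({\cal B})$, the probability that \eqref{good} holds and some survivor lies in ${\cal B}$ is at most $72N\delta/(\ep p)\le72\ep\le0.05$.

Condition on a system of complete paths that satisfies \eqref{good} and has no survivor in ${\cal B}$. The conditional mean of $\hat p$ is $\langle\Gamma_n^N,Z_J/Z_0\rangle$, which is within a factor $e^{2\ep}$ of $\langle\Gamma_n^N,F\rangle$. Outside ${\cal B}$ we have $|Z_j-Z_{j-1}|/Z_0\le C\ep_j$. So the conditional variance is at most
$$Cp^2\sum_{j=1}^J\ep_j^2/N_j=Cp^2\ep^2 .$$
By Chebyshev's inequality, $|\hat p-p|\le C\ep p$ with conditional probability at least $0.95$. The total probability of failure is at most $0.2$.

The first stage takes at most $(n+1)N(T/h_0+1)$ filter steps. The second takes at most $\sum_j3N_jT/h_j=3J^2\ep^{-2}T/h_0$. Finally $T/h_0\le\lceil(1+\beta^2T)^2L^C\rceil$, with $L$ as in Theorem \ref{main}, and $n\le v$. This gives the stated bound. \qed

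\begin{rem}\rm
The proof uses only \eqref{close} and the product form of the density. It therefore applies equally with the substitute for the matrix exponential in Remark \ref{arith}. The median of $O(\log(1/\alpha))$ independent runs has failure probability at most $\alpha$.
\end{rem}

\section{Conclusion}
In the regime of its central limit theorem, classical splitting needs $V_n\ep^{-2}$ particles for relative error $\ep$, even if trajectories could be drawn exactly. Under \eqref{A}, Theorem \ref{cost} lets one replace $V_n$ by $\bar V_n+n+1$, where $\bar V_n\le V_n$. The price, discretization included, is a factor polynomial in $n$, $m$, $d$, $\beta^2T$ and $\log(1/\ep p)$, however fast or slow the switches are. We have not optimized the exponent $C$. The size of $\bar V_n$ still depends on the model and on the levels, and diffusion coefficients that depend on the state or the mode are not covered. The following model, with a stable nominal mode and a rare failure, shows that the gain can far exceed the price.

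\begin{ex}\label{example}\rm
Let $d=1$, $m=2$, $b_1(x)=-\tanh x$, $b_2=1$, $\lambda_{12}=\alpha=e^{-2n}$ and $\lambda_{21}=0$. Then \eqref{A} holds with $\beta=1$. Start from $(0,1)$, and take $T=2n$ and $B_k=[k,\infty)$ for $k\ge1$.

The generator of the nominal diffusion maps $e^{2x}$ to $2e^{2x}(1-\tanh x)\le4$. So, started at $x\le k$, this diffusion reaches $k$ before $T$ with probability at most $(e^{2x}+4T)e^{-2k}$. A switch has probability at most $\alpha T$. Hence $\PP(A_k)\le Cne^{-2k}$. A switch before time $n/2$, together with $W(T)\ge0$, forces $A_n$. Thus $cn\alpha\le p\le Cn\alpha$.

Let $\psi(x)=\log(1+e^{2x})$. By It\^o's formula, the likelihood ratio of mode $2$ against mode $1$ on $[s,t]$ is
$$\exp\Big(\psi(X(t))-\psi(X(s))-\int_s^t\cosh^{-2}X(u)\,du\Big)\le1+e^{2X(t)} .$$
The posterior odds of mode $2$ are therefore at most $(e^{\alpha T}-1)(1+e^{2X(t)})$. It follows that $\PP(A_n\mid\FF_k)\le Cne^{-2(n-k)}$, and so $\EE[\PP(A_n\mid\FF_k)^2]\le Cne^{-2(n-k)}p$. Each term of \eqref{Vbar} is at most $Cn$, and
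$$\bar V_n\le Cn^2 .$$

For classical splitting, suppose that the switch occurs before time $1/2$, that $W<1/2$ on $[0,1/2]$, and that $W(T)\ge0$. This has probability at least $c\alpha$, and it implies $A_n$ and $\theta(T_1)=2$. Since $\PP(\theta(T_1\wedge T)=2)\le\alpha T$, the Cauchy--Schwarz inequality gives
$$\EE\big[\PP(A_n\mid\FF_1,\theta(T_1\wedge T))^2\big]\ge c\alpha/n .$$
The term $k=1$ of $V_n$ alone then yields
$$V_n\ge\frac c{n^2p}-1 .$$
Here $n$ is of order $\log(1/p)$. So classical splitting with these levels has, up to logarithms, at least the relative variance $1/p$ of crude Monte Carlo. With the same levels, the estimator \eqref{est} reaches relative error $\ep$ in $\ep^{-2}(2+\log(1/\ep p))^C$ filter steps.
\end{ex}

\end{document}
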